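# The maximal information carried by a non-linear two layer neural network: a transition at two outputs per input

Claude

*Autonomous unpublished manuscript*

**Keywords:** Information theory, Mutual information, Infomax, Analogue coding

**Abstract.** We study the largest mutual information that a two layer network with $N$ Gaussian inputs and $\alpha N$ outputs can carry under Gaussian input and output noise. The couplings and the transfer functions are both free, and the mean output power is at most $P$ times the output noise. We compare this maximum with Shannon's bound, which holds for all encoders. Take $\alpha>1$, input covariances of bounded condition number, and the limit $N\to\infty$ followed by $P\to\infty$. The worst-case loss per input then tends to zero. It equals $P^{-1+o(1)}$ for $\alpha>2$ and $P^{-1/2+o(1)}$ for $3/2\le\alpha<2$. At fixed $P$, and for input spectra bounded above and away from zero, the loss is extensive unless linear networks already reach the bound up to $o(N)$.

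## 1 Introduction

This work asks how much information one layer of non-linear units can transmit about a Gaussian source, when noise acts both before and after the non-linearity.

For linear units the optimal couplings are classical [1–4]. For non-linear units, Nadal and Parga [5] related infomax to a factorial code in the limit of vanishing noise. With both noises present, Korutcheva, Del Prete and Nadal [6] computed the first-order effect of a weak non-linearity, and the expansion was continued in [7]. The authors of [6] distinguished *local* non-linearities, where each unit sees only its own field, from *non-local* ones. They left open when a non-linearity raises the information, and what the best couplings are.

We treat the maximization without an expansion, over all couplings and all measurable local transfer functions. The benchmark is Shannon's bound. For large networks with $\alpha>1$ outputs per input and well-conditioned inputs, we show that local non-linearities reach this bound as the output noise vanishes. The worst-case rate of approach changes at $\alpha=2$. Up to subpolynomial factors, the loss is proportional to the noise variance for $\alpha>2$, and to its square root for $3/2\le\alpha<2$. At fixed noise and bounded spectrum, we show that local non-linearities reach the bound only if linear units do.

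Folding a signal into a space of higher dimension is Shannon's idea [8]. It has been developed with general manifolds [9], curves on flat tori [10], modulo maps [11], grid cells [12] and random fields [13]. The advantage of non-monotone responses at low noise also appears in [14]. The information is known for a given transfer function and independent random couplings [15]. Shallow autoencoders with a linear decoder are known to miss the rate-distortion bound [16]. To our knowledge, earlier work neither shows that one local layer approaches Shannon's bound at proportional width, nor bounds its loss from below for all couplings and transfer functions.

Section 2 gives the model and the results. Section 3 shows that a nearly optimal network is locally linear, and Section 4 deduces the lower bounds on the loss. Section 5 reduces the construction of good networks to a one-dimensional problem, which Section 6 solves.

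## 2 The network model

The input is $x\sim\mathcal N(0,C)$ in $\mathbb R^N$, with $C\succ0$. The network receives $y=x+\nu$, forms the fields $h=Jy$, and emits
$$V_i=G_i(h_i)+z_i,\qquad i=1,\dots,M .$$
The noises $\nu$ and $z$ are white, Gaussian, and independent of each other and of $x$. We choose units in which both have variance one. The matrix $J$, with rows $J_i$, and the Borel functions $G_i$ are subject only to
$$\sum_i\mathbb E\,G_i(h_i)^2\le MP .$$
We write $I=I(x;V)$, in nats. Its supremum is $I_{\max}$, and its supremum over linear $G_i$ is $I_{\rm lin}$.

Let $s_j$ be the eigenvalues of $C$. A mode of variance $s$, sent linearly with power $\ell$, carries
$$i_s(\ell)=\frac12\log\frac{1+\ell}{1+\ell/(1+s)},\qquad 0\le\frac{d\,i_s}{d\log(1+\ell)}\le\frac12 .\tag{1}$$
Define $\lambda\in(0,1)$, the numbers $\Lambda_j$ and the bound $I_*$ by
$$1+\Lambda_j=\max\Big\{1,\frac{1-\lambda}{\lambda}s_j\Big\},\qquad \prod_j(1+\Lambda_j)=(1+P)^M,\qquad I_*=\sum_j i_{s_j}(\Lambda_j).\tag{2}$$
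This is the Gaussian information bottleneck [17], evaluated at the capacity of the outputs. No encoder exceeds it (Lemma 1). For white inputs, Shannon's source–channel theorem gives non-local encoders that attain it up to $o(N)$.

**Theorem 1.** *Fix $\alpha>1$ and $\chi\ge1$, and let $M=\lfloor\alpha N\rfloor$. Set*
$$\Delta(\alpha,P)=\limsup_{N\to\infty}\ \sup_C\ \frac{I_*-I_{\max}}N,$$
*where $C$ ranges over covariances of condition number at most $\chi$. As $P\to\infty$,*
$$\Delta=P^{-1+o(1)}\quad\text{if }\alpha>2,\qquad\qquad \Delta=P^{-1/2+o(1)}\quad\text{if }\tfrac32\le\alpha<2 .$$
*For $1<\alpha<3/2$ one has $P^{-1/2-o(1)}\le\Delta\le P^{-(\alpha-1)+o(1)}$. For $\alpha=2$ one has $P^{-1-o(1)}\le\Delta\le P^{-1/2+o(1)}$.*

The scale of $C$ is free, so the upper bounds hold at every level of input noise.

**Theorem 2.** *Fix $\alpha,P>0$ and $0<c_0\le c_1$. For every $\zeta>0$ there is $\delta>0$ such that, whenever $M\le\alpha N$ and the spectrum of $C$ lies in $[c_0,c_1]$,*
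$$I_*-I_{\rm lin}\ge\zeta N\quad\Longrightarrow\quad I_*-I_{\max}\ge\delta N .$$

For a fixed white input and $M/N\to\alpha\ne1$, the hypothesis holds with some $\zeta>0$. Non-local non-linearities then have an extensive advantage over all local ones.

## 3 The mutual information for general transfer functions

### 3.1 The distance from the bound

Let $\Gamma$ have the eigenvectors of $C$ and the eigenvalues $\gamma_j=\Lambda_j/(1+s_j)$. Put $K_*=(\mathbb 1+\Gamma)^{-1}$ and $\hat y=\mathbb E[y|x,V]$. The defect of the network is
$$\mathcal D=\mathbb E\,{\rm KL}\big({\rm Law}(y|x,V)\,\big\|\,\mathcal N(\hat y,K_*)\big).$$

**Lemma 1.** *Every encoder obeying the power constraint satisfies $I\le I_*-\lambda\mathcal D$.*

*Proof.* Let $K=\mathbb E\,{\rm Cov}(y|x,V)\preceq\mathbb 1$. We have $I=I(y;V)-I(y;V|x)$ and $I(y;V)\le\frac M2\log(1+P)$. Expressing the entropy of $y$ given $(x,V)$ through $\mathcal D$ gives
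$$I\le I_*-\mathcal D+\tfrac12{\rm tr}\,K_*^{-1}(K-K_*).\tag{3}$$

The score of $x$ given $V$ is $-C^{-1}x+\mathbb E[\nu|x,V]$. Its two terms are uncorrelated, so the mean Fisher matrix is $C^{-1}+\mathbb 1-K$. By Stam's inequality [18], a density with Fisher matrix $\Phi$ has entropy at least $\frac12\log\det(2\pi e\,\Phi^{-1})$. Using the concavity of $\log\det$ twice,
$$I\le\tfrac12\log\det\big(\mathbb 1+C(\mathbb 1-K)\big)\le I_*-\tfrac12{\rm tr}\,(C^{-1}+\mathbb 1-K_*)^{-1}(K-K_*).\tag{4}$$

Add (3) and (4) with weights $\lambda$ and $1-\lambda$. The traces combine into $\frac12{\rm tr}\,B(K-K_*)$, with $B$ diagonal in the eigenbasis of $C$. If $\Lambda_j>0$, then $(K_*)_{jj}=\lambda(1+1/s_j)$ and $B_{jj}=0$. Otherwise $(K_*)_{jj}=1\ge K_{jj}$ and $B_{jj}=\lambda-(1-\lambda)s_j\ge0$. The trace is therefore non-positive. ∎

### 3.2 Local linearity

Fix $\alpha,\lambda_0,\epsilon>0$. Consider a network with $M\le\alpha N$, $\lambda\ge\lambda_0$ and $I\ge I_*-\delta N$, where $0<\delta\le1/2$. Put
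$$A=\log\frac{3+P}\delta,\qquad\psi(u)=\min(1,u^2).$$
We write $X\lesssim Y$ for $X\le cA^cY$, where $c$ depends only on the fixed parameters. For matrices, $\|\cdot\|$ is the Frobenius norm.

We shall often shift a Gaussian variable $\xi$ of standard deviation $\tau$. For $0\le f\le1$,
$$\mathbb Ef(\xi+t)\lesssim\mathbb Ef(\xi)+\delta\quad\text{if }t=O(\tau/A),\qquad \mathbb Ef(\xi+t)\le e^{t^2/2\tau^2}\big(\mathbb Ef(\xi)\big)^{1/2}\quad\text{for all }t.\tag{5}$$
The first bound holds because the density ratio is bounded within $A\tau$ of the mean. The second is the Cauchy–Schwarz inequality.

**Proposition 2.** *After rescaling the rows of $J$, with the factors absorbed in the $G_i$, there are a subspace $\mathcal E$ of codimension at most $2\epsilon N$, functions $a_i$ with $|a_i|\le3A^2$, and numbers $\eta_i\ge\delta$ with $\sum_i\eta_i\lesssim\delta N$, such that the following hold.*

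1. *The projections $w_i$ of $J_i$ on $\mathcal E$ satisfy $|w_i|\le1$ and $\sum_iw_iw_i^T\preceq(\alpha/\epsilon)\mathbb 1$.*
2. *Each unit is either frozen, with $w_i=0$ and $a_i=0$, or free. A free unit has $|J_i|\ge1$ and*
$$\mathbb E\,\psi\big(G_i(h_i+t)-G_i(h_i)-ta_i(h_i)\big)\le\begin{cases}\eta_i,&|t|\le1/A,\\ e^{t^2/2\lambda_0}\sqrt{\eta_i},&t\in\mathbb R.\end{cases}\tag{6}$$
3. *If $F=\sum_ia_i(h_i)^2w_iw_i^T$ and $\Gamma_{\mathcal E}$ is the compression of $\Gamma$ to $\mathcal E$, then*
$$\mathbb E\|F-\Gamma_{\mathcal E}\|^2\lesssim\delta N.\tag{7}$$

*Proof.* **Step 1: conditioning on a few fields.** We use a version of the pinning argument [19]. Let $\mathbb Q$ give $(x,V)$ its true law, and give $y$ the conditional law $\mathcal N(\hat y,K_*)$. For a set $S$ of units, let $d_i(S)$ be the mean divergence between the true law and the $\mathbb Q$-law of $h_i$ given $(x,V,h_S)$.

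Draw $\lceil\epsilon N\rceil$ independent uniform indices and apply the chain rule to their fields. The terms sum to at most $\mathcal D$. Hence some $S$ with $|S|<\epsilon N$ satisfies
$$\sum_id_i(S)\le\alpha\mathcal D/\epsilon\lesssim\delta N .$$
Call a unit frozen if its row lies in the span of the rows in $S$. Rescale each other row to have distance one from that span.

The projections $J_i^\perp$ on the complement of the span satisfy ${\rm tr}\sum_iJ_i^\perp J_i^{\perp T}\le M$. So this matrix has at most $\epsilon N$ eigenvalues above $\alpha/\epsilon$. Removing their eigenvectors from the complement gives $\mathcal E$ and statement 1.

**Step 2: one free unit.** This step is a stable form of the fact that two Gaussian conditional laws with constant variances force linear regression [20]. Drop the index $i$ and put $v=V_i$ and $W=(x,h_S,(V_j)_{j\ne i})$.

Under the true law, $v$ given $(W,h)$ is $\mathcal N(G(h),1)$. Under $\mathbb Q$, $h$ given $(W,v)$ is $\mathcal N(\mu(W,v),\tau^2)$. Here $\lambda_0\le\tau^2\le1$, since $\lambda\mathbb 1\preceq K_*\preceq\mathbb 1$. Given $W$, both laws of $(h,v)$ have positive densities, and their log-ratio has the form
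$$L(h,v)=vG(h)-h\mu(W,v)/\tau^2+L_1(W,h)+L_2(W,v).$$
Their mean squared Hellinger distance is at most $d=d_i(S)$. Therefore $\mathbb E\psi(L)=O(d)$. For $0\le f\le1$ it also follows that each of $\mathbb Ef$ and $\mathbb E_{\mathbb Q}f$ is at most twice the other plus $2d$.

We can thus apply (5) to $v$ directly, and to $h$ by passing to $\mathbb Q$ and back. This gives $\mathbb E\psi(L(h+t,v+u))\lesssim d+\delta$ for $|t|,|u|\le1/A$. The mixed difference of $L$ with steps $t$ and $1/A$ equals
$$\frac{G(h+t)-G(h)-t\tilde a}{A},\qquad \tilde a=\frac{A}{\tau^2}\big[\mu(W,v+1/A)-\mu(W,v)\big].$$
So (6) holds with $\tilde a$ in place of $a(h)$ and with $\eta\lesssim d+\delta$. Its second line uses the second bound in (5).

Next shift $h$ in the event $\{|v-G(h)|>A\}$. This shows that $|G(h+1/A)-G(h)|\le2A$ outside probability $\lesssim d+\delta$. Hence $|\tilde a|\le3A^2$ outside such a probability, and we set $\tilde a=0$ where this fails. Finally, let $a(h)$ be a conditional median of $\tilde a$ given $h$. This replacement at most doubles the left side of (6).

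**Step 3: all units together.** Let $y'=x+\nu'$, where $\nu'$ is a standard Gaussian vector. We take $\nu'=\nu$ on $\mathcal E^\perp$, and give $\nu'$ correlation $\sqrt{1-A^{-4}}$ with $\nu$ on $\mathcal E$, using fresh randomness. Put $h'=Jy'$ and
$$r_i=G_i(h_i)-G_i(h_i')-a_i(h_i')\,w_i\cdot(y-y').$$
This vanishes for frozen units.

For a free unit, $t=h_i-h_i'$ is independent of $\bar h=(h_i+h_i')/2$. The density of $\bar h$ is at most $\sqrt2$ times that of $h_i$, and $\mathbb P(|t|>1/A)\lesssim\delta$. Condition on $t$ and write $h_i'=\bar h-t/2$. Then (5) and (6) give $\mathbb E\psi(r_i)\lesssim\eta_i$.

Let $\hat r$ be the nearest integer vector to $r$. We have
$$\mathbb E|r-\hat r|^2\lesssim\delta N,\qquad H(\hat r)\lesssim\delta N.$$
For the entropy, code each coordinate with mass $1-\delta$ at $0$ and mass proportional to $\delta/j^2$ at $j\neq0$. Then use $\log j^2\le A+e^{-A}j^2$ and $\mathbb E|\hat r|^2\lesssim(1+P)N$.

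We compare the law $\pi$ of $y$ given $(x,y',V,\hat r)$ with two Gaussian laws on $y'+\mathcal E$.

- Let $Q_1$ be $\mathcal N(\hat y,K_*)$ updated by the observation $y'$. Its precision matrix is $A^4\mathbb 1+\Gamma_{\mathcal E}$. The chain rule gives $\mathbb E\,{\rm KL}(\pi\|Q_1)\le\mathcal D+H(\hat r)$.
- Let $Q_2$ be the posterior in the linear channel obtained by deleting $r$, evaluated at the observation $V-\hat r$. Its precision matrix is $A^4\mathbb 1+F$. Comparing the joint laws of $(y,V-\hat r)$ gives $\mathbb E\,{\rm KL}(\pi\|Q_2)\le H(\hat r)+\frac12\mathbb E|r-\hat r|^2$.

Let $\theta_j$ be the eigenvalues of one precision matrix relative to the other. Then
$${\rm KL}(\pi\|Q_1)+{\rm KL}(\pi\|Q_2)\ge-2\log\int\sqrt{dQ_1\,dQ_2}\ge\sum_j\log\frac{1+\theta_j}{2\sqrt{\theta_j}} .$$
Both precision matrices lie between $A^4\mathbb 1$ and $O(A^4)\mathbb 1$. The last sum is therefore $\gtrsim\|F-\Gamma_{\mathcal E}\|^2$, which proves (7). ∎

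## 4 Lower bounds on the loss

### 4.1 Fixed noise: proof of Theorem 2

By (2), $\lambda$ is bounded below in terms of $\alpha,P,c_0$. Suppose that $I\ge I_*-\delta N$. In this subsection $o(1)$ refers to $\delta\to0$ at fixed $\epsilon$, and the constants in $O(\epsilon)$ do not depend on $\epsilon$.

Let $y''$ be a conditionally independent copy of $y$ given its projection on $\mathcal E^\perp$. Let $\Sigma$ be the conditional covariance. It differs from $\mathbb 1+C$ by a matrix of bounded operator norm and rank at most $2\epsilon N$.

For a free unit put $\bar h=(h+h'')/2$ and $t=(h-h'')/2$. These variables are independent, and $2\mathbb Et^2=w^T\Sigma w=O(1)$. The density of $\bar h$ is at most $\sqrt2$ times that of $h$. Moreover,
$$\mathbb EG(h)^2\ge\tfrac12\mathbb E\big[G(\bar h+t)-G(\bar h-t)\big]^2 .$$
For $|t|\le A^{1/4}$, equations (5) and (6) give
$$G(\bar h+t)-G(\bar h-t)\approx2ta(\bar h),\qquad a(\bar h+t)\approx G(\bar h+t+1)-G(\bar h+t)\approx a(\bar h).$$
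Each error has $\mathbb E\psi\lesssim e^{O(\sqrt A)}\eta^{1/4}$. Larger values of $|t|$ have probability at most $2e^{-c\sqrt A}$. Since $|a|\le3A^2$ and $A\asymp\log(1/\delta)$, summing over the units and using (7) yields
$$MP\ge{\rm tr}(\Sigma\,\mathbb EF)-o(1)N\ge\sum_j\Lambda_j-\big(O(\epsilon)+o(1)\big)N .$$

The matrix $F$ has rank at most $M$. With the eigenvalues in decreasing order, (7) therefore also gives $\sum_{j>M}\gamma_j^2\le(O(\epsilon)+o(1))N$.

Now send the first $M$ modes linearly with powers $\Lambda_j$, reduced as needed to meet the constraint. The total power removed from (2) is at most $(O(\sqrt\epsilon)+o(1))N$. By (1), the same bound holds for $I_*-I_{\rm lin}$. Choosing first $\epsilon$ and then $\delta$ small proves the theorem. ∎

### 4.2 Low noise: the lower bounds in Theorem 1

Take $C=s\mathbb 1$ with $2+s=(1+P)^{M/N}$. Then $\Gamma=\mathbb 1$ and $\lambda\ge1/4$ for large $P$. Fix a small $\kappa>0$. Suppose that $I\ge I_*-\delta N$, where $\delta\le P^{-1/2}$ is a fixed power of $P$, so that $A\asymp\log P$.

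Call a free unit *regular* if $\eta_i\le P^\kappa\delta$ and $\mathbb EG_i^2\le P^{1+\kappa}$. The number of other free units is $\lesssim P^{-\kappa}N$. For a regular unit set
$$n_0=\lceil P^{1/2+\kappa}\rceil,\qquad h^j=h+j/A,\qquad g_j=A\big[G(h^{j+1})-G(h^j)\big].$$
For small $\kappa$ and large $N$, the standard deviation of $h$ exceeds $n_0$. Thus (5) applies to all $h^j$ with $j\le n_0$, and (6) gives
$$\mathbb E\psi\big(g_j-a(h^j)\big)+\mathbb E\psi\big(g_j-a(h^{j+1})\big)\lesssim P^\kappa\delta .\tag{8}$$
The sum of the $g_j$ telescopes. Chebyshev's inequality at level $P^{1/2+3\kappa/4}$, together with (5), shows that
$$\Big|\frac1{n_0}\sum_{j<n_0}g_j\Big|\lesssim P^{-\kappa/4}\quad\text{outside probability}\ \lesssim P^{-\kappa/2}.\tag{9}$$

**Any $\alpha>1$.** Let $\delta=P^{-1-4\kappa}$. The functional $(\mathbb E\psi)^{1/2}$ is subadditive, so (8) gives
$$\mathbb E\psi\big(\max_{j<n_0}|g_j-a(h)|\big)\lesssim n_0^2P^\kappa\delta\lesssim P^{-\kappa}.$$
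With (9), this implies $\mathbb Ea(h)^2\lesssim P^{-\kappa/2}$ for every regular unit. Hence $\mathbb E\,{\rm tr}F\lesssim P^{-\kappa/2}N$, which contradicts (7) for $\epsilon=1/4$ and large $P$. Therefore $\Delta\ge P^{-1-4\kappa}$.

**The case $\alpha<2$.** Let $\delta=P^{-1/2-3\kappa}$ and $8\epsilon<2-\alpha$. Call a regular unit *active* if $\mathbb Ea^2\ge c_2:=\epsilon/4\alpha$. We claim that every active unit satisfies
$${\rm Var}\big(a(h)^2\big)\ge P^{-1/2-2\kappa}.\tag{10}$$
Suppose not. Chebyshev's inequality, (5), (8) and a union bound then give the following with probability $1-o(1)$. All $|a(h^j)|$ are at least $\sqrt{c_2}/2$, and all the differences in (8) are at most $\sqrt{c_2}/4$ in modulus. So the $g_j$ share one sign and have modulus at least $\sqrt{c_2}/4$. This contradicts (9).

It remains to show that these fluctuations cannot cancel in $F$. By (7), all but a fraction $o(1)$ of the eigenvalues of $\mathbb EF$ on $\mathcal E$ exceed $3/4$. The inactive regular units contribute at most $\frac14\mathbb 1$, and the irregular ones contribute rank $o(1)N$. Let $B$ be the matrix whose $M'$ rows are the active $w_i$. It follows that $B$ has $N'\ge(1-3\epsilon)N$ singular values $\gtrsim1$.

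Let $\xi$ be a centred Gaussian vector with the covariance of $(a_i(h_i)^2)_i$. Then
$$\mathbb E\Big\|\sum_i\xi_iw_iw_i^T\Big\|^2=\mathbb E\|F-\mathbb EF\|^2\lesssim\delta N .\tag{11}$$
Put $\theta=\epsilon P^{-1/4-\kappa}$, and let $M''$ count the active units with $|\xi_i|<\theta$. By (10), $\mathbb EM''\le\epsilon M$.

Intersect the subspaces on which the three factors of $B^T{\rm diag}(\xi)B$ are bounded below. This shows that the product has at least $2N'-M'-M''$ singular values $\gtrsim\theta$. Adding the remaining units is a perturbation of rank at most $M-M'$. The left side of (11) is therefore
$$\gtrsim\theta^2(2-\alpha-8\epsilon)N\gtrsim P^{-1/2-2\kappa}N,$$
a contradiction. Hence $\Delta\ge P^{-1/2-3\kappa}$. ∎

## 5 Tight frame couplings

We now construct good networks. The outputs are grouped into *cells* of $k$ units that share one field, where $k\in\{1,2\}$ and $k<\alpha$. Put
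$$\beta=\frac\alpha k,\qquad\beta'=1-\frac1\beta,\qquad \omega=\begin{cases}\min(\alpha-1,\frac12),&k=1,\\1,&k=2.\end{cases}$$
Fix a small $\kappa>0$. From now on
$$A=\log P,\qquad D=P^\kappa,\qquad\eta=P^{-\omega+7\kappa}.$$
The symbol $o(1)$ refers to $P\to\infty$, and $o_N(1)$ to $N\to\infty$ at fixed $P$. Estimates in $P$ are locally uniform in $\alpha$.

### 5.1 Requirements on one cell

Let $h\sim\mathcal N(0,\sigma^2)$ with $\sigma\asymp P^{\alpha/2}$. A cell is an even map $G:\mathbb R\to\mathbb R^k$ of at most linear growth, with output $V=G(h)+z$. It comes with an *exceptional event* $\mathcal X$ and a *reading* $T=h+e$, both determined by $(h,z)$.

On $\mathcal X$, the reading is the multiple of $D$ nearest to $h$, and we set $\Xi=|T|$. Off $\mathcal X$, the variable $\Xi$ is a blank symbol.

The pair $W=(V,\Xi)$ determines a set of *candidates* containing $T$. This set is symmetric about $0$, and its points are at least $2D$ apart. It carries symmetric weights $p(t|W)$ of total mass at most one. On $\mathcal X$ the weights are uniform on $\{\pm T\}$. Off $\mathcal X$ all candidates satisfy $|t|\le3A\sigma$. We require four properties.

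- **(a)** $\mathbb E|G(h)|^2\le k(P+1)$ and $\mathbb P(\mathcal X)\le\eta/D^4$. Also $|e|\le D/2$, $\ \mathbb Ee^2\le1+\eta$ and $\mathbb E(\mathbb E[e|h])^2\le\eta$.
- **(b)** $H_0:=-\mathbb E\log p(T|W)\le\log\sigma-\frac k2\log P+\eta$.
- **(c)** Let $n_d(W)$ be the largest number of candidates in an interval of length $d$. For some fixed $c>0$, $\ \mathbb E\log n_d\le\beta'\log d-c\log P$ whenever $\sqrt D\le d\le\sigma/D$.
- **(d)** Let $\mu_j=\mathcal N(0,j\sigma^2)$. With probability $1-O(A^{-5})$ the cell is *good*. This means that it is not exceptional, and that $p(\mathcal I|W)\le\mu_1(\mathcal I)+o(1)\mu_2(\mathcal I)$ for every interval $\mathcal I$ of length $\sigma/D^2$.

### 5.2 From cells to networks

**Proposition 3.** *Assume that such cells exist for large $P$. Then for large $P$, all $N\ge N_0(P)$ and every $C$, some network with $\lfloor\alpha N\rfloor$ outputs has*
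$$I\ge\sum_ji_{s_j}\big((1+P)^\alpha-1\big)-O(\eta)N .$$

*Proof.* Use $n=\lfloor\beta N\rfloor$ cells, and put
$$\ell=P^\alpha e^{-8\beta\eta},\qquad\sigma^2=\ell/\beta,\qquad u=\sqrt\ell\,(\mathbb 1+C)^{-1/2}y,\qquad h=\Omega u,$$
where $\Omega:\mathbb R^N\to\mathbb R^n$ is a Haar-distributed isometry. We show that the readings can be recovered from the outputs, and then that they carry the required information. The subspace ${\rm ran}\,\Omega$ acts like a random bin in Slepian–Wolf coding.

The law of $h$ is contiguous to $\mathcal N(0,\sigma^2\mathbb 1_n)$. Indeed, both laws are rotation invariant. The densities of $\ell\chi_N^2$ and $\sigma^2\chi_n^2$ have a bounded ratio on each window of width $O(\sqrt N)$ about $\ell N$. So the law of large numbers applies to averages over cells.

**Step 1: the decoder.** Let $\tau^2=\mathbb ET^2$ for one cell, so that $|\tau-\sigma|\le2$. Let $\mathcal T$ be the set of vectors $t$ of candidates with
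$$|t|^2=n\big(\tau^2+o_N(1)\big),\qquad\prod_ip(t_i|W_i)\ge e^{-n(H_0+o_N(1))}.$$
The tolerances decrease slowly enough that $T\in\mathcal T$ with probability $1-o_N(1)$. Let $\Pi$ project on $({\rm ran}\,\Omega)^\perp$, and let $\hat T$ minimize $|\Pi t|$ over $\mathcal T$.

Condition on a typical $(h,z)$. This fixes $\mathcal T$, while ${\rm ran}\,\Omega$ is uniform among the subspaces containing $h$. With high probability, $|\Pi T|^2=|\Pi e|^2\le\beta'n(1+2\eta)$. If $t$ is at distance $d\sqrt n$ from the line $\mathbb Rh$, then $|\Pi t|^2/nd^2$ has the law ${\rm Beta}(\frac{n-N}2,\frac{N-1}2)$. Therefore
$$\frac1n\log\mathbb P\big(|\Pi t|^2\le\beta'n(1+2\eta)\big)\le-\beta'\log d+\frac{\log\beta}{2\beta}+\eta+o_N(1).\tag{12}$$

**Step 2: distant competitors.** By (b) and the choice of $\ell$,
$$H_0\le\beta'\log\tau-\frac{\log\beta}{2\beta}-2\eta .$$
Let $\mathcal T_d$ be the part of $\mathcal T$ within distance $d\sqrt n$ of the line. We claim that for each fixed $d\in[\sqrt D,\tau)$,
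$$\frac1n\log|\mathcal T_d|\le\beta'\log d-\frac{\log\beta}{2\beta}-2\eta+o_N(1).\tag{13}$$

First let $d\le\sigma/D$. Each $t\in\mathcal T_d$ is within $2d\sqrt n$ of $\pm h$. Hence
$$|\mathcal T_d|\le2e^{4n}\prod_i\sum_{t}e^{-(t-h_i)^2/d^2}\le e^{O(n)}\prod_in_d(W_i),$$
and (c) gives (13).

For larger $d$, put $\tilde d=d/\tau$, $q=(1-\tilde d^2)^{1/2}$, $\tilde t=t/\tau$ and $\tilde h=h/\sigma$. It suffices to show that $\mathcal T_d$ has product weight at most $\tilde d^{\beta'n}e^{o_N(1)n}$. By symmetry we may restrict to vectors with $\tilde t\cdot\tilde h\ge n(q-o_N(1))$.

For a good cell and $|s|\le4A$, symmetry and (d) give
$$\sum_tp(t|W)e^{s\tilde t}\le1+\sum_tp(t|W)(\cosh s\tilde t-1)\le1+(1+o(1))(e^{s^2/2}-1)+o(1)(e^{s^2}-1).$$
The logarithm of this is at most $(1+o(1))s^2/2+s^2\min(1,o(1)e^{s^2})$. For any other cell the logarithm is $O(s^2(A+|\tilde h|)^2)$, and such cells have probability $O(A^{-5})$. Take $s=q\tilde h$ and apply Markov's inequality. The weight is at most $e^{-nq^2(1/2-o(1))}$, with $o(1)$ uniform in $q$. Since $\beta'<1$, this suffices for $q\le q_0$, where $q_0>0$ depends only on $\beta$.

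For $q\ge q_0$, use instead
$$f_i(t)=\exp\Big(\frac{\tilde t^2}2-\frac{(\tilde t-q\tilde h_i)^2}{2\tilde d^2}\Big).$$
On the set considered, $\prod_if_i(t_i)\ge e^{-o_N(1)n}$. The width $\tilde d\ge1/2D$ is much larger than the resolution $D^{-2}$ in (d). So a good cell has
$$\sum_tp(t|W_i)f_i(t)\le\tilde d\,\big(1+o(1)e^{\tilde h_i^2/2}\big).$$
For the other cells the logarithm of this sum is at most $O((A+|\tilde h_i|)^2)$. The logarithm of the weight is thus at most $n[(1-o(1))\log\tilde d+o(1)]$, which is below $n\beta'\log\tilde d$. This proves (13).

Combine (12) and (13) on a finite grid of values of $d$, with successive ratios at most $e^{\eta/2}$. For the last range use $|\mathcal T|\le e^{n(H_0+o_N(1))}$. A union bound shows that $\hat T\in\mathcal T_{\sqrt D}$ with high probability.

**Step 3: close competitors.** After a global change of sign, $\xi=\hat T-T$ satisfies $|\xi|\le3\sqrt{Dn}$. Its non-zero entries have modulus at least $2D$. If there are $fn$ of them, then
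$$f\le3/D,\qquad\sqrt{fn}\le|\xi|/2D,\qquad\xi\cdot(2e+\xi)\ge|\xi|^2/2 .\tag{14}$$

Suppose that $f\ge1/P$. Let $\Pi_h$ project on $h^\perp$. For a fixed unit vector $b$, the probability that $|b\cdot(\Pi-\beta'\Pi_h)b|>\theta$ is $O(e^{-cn\theta^2})$. Take a union bound over nets and over the at most $(eP)^{fn}$ supports, as in [21]. With high probability, $\Pi-\beta'\Pi_h$ has operator norm $O(A\sqrt f)$ when compressed to the span of $e$ and any $fn$ coordinate vectors.

Also, $\sum_{i\in S}h_i^2\le2A^2\sigma^2|S|$ for all $S$ with $|S|\ge n/P$. This gives $|\xi\cdot h|\le O(A\sqrt f)|\xi||h|$. The minimality of $\hat T$ now implies
$$0\ge\xi\cdot\Pi(2e+\xi)\ge\tfrac12\beta'|\xi|^2-O(A\sqrt f)\,|\xi|\,(\sqrt n+|\xi|).$$
By (14) the right side is positive for large $P$, a contradiction.

So $T$ is recovered up to a sign and $n/P$ coordinates. Each coordinate has $P^{O(1)}$ candidates. Fano's inequality and the bound on $\mathbb P(\mathcal X)$ give
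$$I(x;V|\Omega)\ge I(x;T|\Omega)-H(\Xi)-H(T|V,\Xi,\Omega)\ge I(x;T|\Omega)-O(\eta)N .$$

**Step 4: the information in the readings.** Write $x=Bu+x'$, with $x'$ independent of $u$, and put $b=\ell/(1+\ell)$. The estimator $bB\Omega^TT$ has error
$$x'+bB\,(u/\ell-\Omega^Te).$$
By rotation invariance, the second-moment matrix of the last bracket is a multiple of the identity. Given $(h,z)$, the mean of $|\Omega^Te|^2$ is at most $(e\cdot h)^2/|h|^2+(N/n)|e|^2$. By (a) and $\ell^{-1/2}\le\eta$, that multiple is at most $1+O(\eta)$.

If instead $u$ were observed in unit Gaussian noise, the multiple would be $1+1/\ell$. The Gaussian maximum-entropy bound therefore gives $I(x;T|\Omega)\ge\sum_ji_{s_j}(\ell)-O(\eta)N$.

With high probability all rows of $\Omega$ have squared length $1/\beta+o_N(1)$. The mean power is then at most $P+2$. Since $I/N$ is bounded uniformly in $\Omega$ at fixed $P$, we can choose such an $\Omega$ that attains the average up to $o_N(1)N$. Finally, replace $P$ by $P-2$ and use (1). ∎

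### 5.3 The upper bounds in Theorem 1

The numbers $1+\Lambda_j$ have ratios at most $\chi$ and geometric mean $(1+P)^{M/N}$. Group the modes according to $g=\lfloor P\log(1+\Lambda_j)\rfloor$, and put $\alpha_g=g/(P\log(1+P))$. Then $\alpha_g=\alpha+o(1)$, and the group sizes satisfy $\sum_g\alpha_gN_g\le M$.

Apply Proposition 3 to each group, with ratio $\alpha_g$. Take $k=2$ if $\alpha>2$, and $k=1$ otherwise. Rounding costs at most $1/2P$ per mode. The number of groups does not grow with $N$, so the small groups cost $o_N(1)N$. Hence $\Delta\le P^{-\omega+7\kappa+o(1)}$ for every small $\kappa$. It remains only to construct the cells.

## 6 Two forms of non-linearity

Both cells oscillate at speed close to one, with a slowly varying amplitude $r$. The amplitude must make the output nearly Gaussian while revealing little about the size of $h$.

Let $\varepsilon_0=A^{-20}$, and let $m\ge D^3$ be odd. Let $Z:(0,1]\to(0,1]$ be the continuous zigzag with slopes $\pm m$ that maps each interval $[\varepsilon_0^{j+1},\varepsilon_0^j]$ onto itself $m$ times and fixes its endpoints. It preserves Lebesgue measure, and $\varepsilon_0\le Z(u)/u\le1/\varepsilon_0$.

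Let $\mathcal R$ be the length of a vector of $4-k$ independent $\mathcal N(0,P_0)$ variables, where $P_0\in[P/2,2P]$. Define $r$ by
$$\mathbb P\big(\mathcal R>r(t)\big)=Z(U(t)),\qquad U(t)=\mathbb P(|h|>|t|).$$
Then $r(h)$ has the law of $\mathcal R$.

A *sweep* is an interval of $t$ corresponding to one linear piece of $Z$ within one interval $[\varepsilon_0^{j+1},\varepsilon_0^j]$. The $2m$ sweeps with $U\ge\varepsilon_0$ are *central*. Each has probability $(1-\varepsilon_0)/2m$, and $r$ has the same conditional law on all of them.

Write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. The estimate $\phi_\sigma(t)\asymp(1+|t|/\sigma)U(t)/\sigma$ gives three facts:

- $r(t)=O(\sqrt P(A+|t|/\sigma))$;
- $r(t)\le2A\sqrt{P_0}$ implies $|t|\le3A\sigma$;
- in $|t|\le3A\sigma$, sweeps have length $\sigma/m$ up to powers of $A$.

Sweeps there are much shorter than $\sigma/D^2$. So the central candidates satisfy the inequality in (d) as soon as
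$$\text{each central sweep has weight at most }(1+o(1))/2m.\tag{15}$$

### Case 1: a single unit

Take $m\asymp D^3$. Cut $(0,\infty)$ into consecutive *teeth*, each with $\int dt/2r=1$. On each tooth, let $G(t)$ be $t$ minus the centre of the tooth. Extend $G$ evenly. By the mean value theorem, the half-length of a tooth is a value that $r$ takes on it.

The density of $G(h)$ is $\rho(v)=\sum_{G(t)=v}\phi_\sigma(t)$. A coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniformly distributed, so
$$\phi_{\sqrt{P_0}}(v)=\int\mathbf 1\{r(t)>|v|\}\,\phi_\sigma(t)\,\frac{dt}{2r(t)} .$$

Let $|v|\le A\sqrt P$, and compare the sum with the integral tooth by tooth. Teeth beyond $10A\sigma$ are negligible. On each other tooth, the relative variation of $\phi_\sigma$ is $\lesssim\sqrt P/\sigma$. The indicator is constant except on $O(m)$ teeth where $r$ equals $|v|$. Each of these contributes $\lesssim\mathbb P(\mathcal R>|v|)/\sigma\lesssim\sqrt P\,\phi_{\sqrt{P_0}}(v)/\sigma$. Hence
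$$\big|\rho(v)/\phi_{\sqrt{P_0}}(v)-1\big|\le\varepsilon_1\lesssim m\sqrt P/\sigma,\qquad\varepsilon_1^2=o(\eta).\tag{16}$$
In particular, $\mathbb EG(h)^2=(1+o(1))P_0$. This quantity is continuous in $P_0$, so we can choose $P_0$ to make it exactly $P$.

The exceptional event occurs if $|z|>A$, or $|h|>A\sigma$, or $|G(h)|>A\sqrt P/2$, or $h$ is within $2D$ of the end of a tooth. Its probability is $\lesssim D/\sqrt P$.

Otherwise put $T=h+{\rm sign}(h)z$. The candidates are the solutions of $G(t)=V$ with $|t|\le3A\sigma$ that are at least $D$ from the ends of the teeth. Their weights are $\phi_\sigma(t)/\rho(V)$. Property (a) is immediate.

For (b), use (16) and the inequality $a\log(a/b)\le a-b+(a-b)^2/b$. They give
$$\int_{|v|\le A\sqrt P}\rho\log\rho\le-\tfrac12\log2\pi P_0-\frac P{2P_0}+o(\eta)\le-\tfrac12\log2\pi eP+o(\eta).$$
The law of $h+{\rm sign}(h)z$ is within $O(\sigma^{-2})$ of that of $h$ in total variation. Off $\mathcal X$, we have $V=G(T)$ and $|\log p(T|W)|\lesssim1$. Adding the entropy $\frac12\log2\pi e\sigma^2$ of $h$ therefore gives (b).

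A tooth containing a candidate has length at least $2|V|$, so $n_d\le2+d/|V|$. It follows that
$$\mathbb E\log n_d\le\log(1+d/\sqrt P)+O(1).\tag{17}$$
Since $\sigma^{1/\beta}\asymp\sqrt P$, this gives (c).

For (d), we may assume that $\sqrt P\,\phi_{\sqrt{P_0}}(V)\ge A^{-6}$. The comparison that proved (16), restricted to one central sweep, gives (15). Outside the central sweeps, teeth are longer than $\sqrt P$. Their candidates in $\mathcal I$ thus weigh $O(A^6)\mu_1(\mathcal I)$. This is $o(1)\mu_2(\mathcal I)$, because $d\mu_1/d\mu_2=O(A^{-9})$ in that region.

### Case 2: a pair in quadrature

Take $P_0=P$ and $m\asymp\sigma/PD$. To reach precision $1/P$, we round the corners of $Z$ while preserving local moments.

Fix an integer $\bar p>4/\kappa$. There is a smooth function $\Theta$, equal to $|s|$ for $|s|\ge1$, such that
$$\int_{-1}^1\big(\Theta(s)^j-|s|^j\big)\,ds=0,\qquad1\le j\le\bar p .$$
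To obtain it, smooth $|s|$ very near $0$. Then correct the moments by a small perturbation supported in $(\frac12,1)$. The inverse function theorem allows this, because the functions $js^{j-1}$ are linearly independent there.

At each corner $Z=b\pm m|u-u_0|$ with $b<1$, replace $Z$ by
$$b\pm\varrho b\,\Theta\big(m(u-u_0)/\varrho b\big),\qquad\varrho=(PD)^{-1/2}.$$
At most $m$ corners have the value $b$. By Taylor's formula, they change any integral $\int g(Z(u))\,du$ by
$$O\Big((\varrho b)^{\bar p+2}\sup_{|u-b|=O(\varrho b)}|g^{(\bar p+1)}(u)|\Big).\tag{18}$$

With this rounded $Z$, set
$$r=\sqrt{-2P\log Z(U)},\qquad\varphi(t)=\int_0^{|t|}\frac{dt'}{r(t')},\qquad G=(r\cos\varphi,\ r\sin\varphi).$$
By (18), $\mathbb E|G|^2\le2P+1$.

Where $0<r\le2A\sqrt P$, we have $|\partial_t^j\log Z(U)|\lesssim(PD)^{-(j+1)/2}$ for each fixed $j\ge1$. For $t>0$ we also have $dt/d\varphi=r$ and $dr/d\varphi=-P\,\partial_t\log Z(U)$. Induction gives
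$$|d^jr/d\varphi^j|\lesssim D^{-(j+1)/2}.\tag{19}$$
Outside the rounded corners, $|dr/d\varphi|\gtrsim1/D$. Each rounded corner contains $\lesssim\sqrt D$ turns.

The exceptional event occurs if $|z|>A$ or $r(h)\notin[2D,A\sqrt P/2]$. Its probability is $O(D^2/P)$.

Otherwise, the candidates are the $t$ with $\varphi(t)\equiv\arg V\pmod{2\pi}$ and $\big||V|-r(t)\big|<3A$. By (19), they are at least $2D$ apart. Let $\tilde\phi$ be a smooth even cutoff of $\phi_1$, equal to it on $[-2A,2A]$ and supported in $[-3A,3A]$. The weights are
$$p(t|V)=\phi_\sigma(t)\,\tilde\phi\big(|V|-r(t)\big)/\rho(V),$$
where $\rho$ normalizes their sum to one.

Regard the numerator as a function $f$ of $\varphi$. By (19), $|f^{(\bar p)}|\lesssim D^{-\bar p/2}\phi_\sigma$ on its support. Poisson summation replaces the sum over turns by $\int f\,d\varphi/2\pi$, with error $O(\int|f^{(\bar p)}|)$. Estimate (18) then replaces the law of $r(h)$ by the Rayleigh law. Both relative errors are $\lesssim D^{-\bar p/2}\le P^{-2}$. Thus, for $D\le|v|\le A\sqrt P$,
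$$\rho(v)=\big(1+O(1/P)\big)\,\mathbb E\,\frac{\tilde\phi(|v|-\mathcal R)}{2\pi\mathcal R}=\frac{e^{-|v|^2/2P}}{2\pi P}\big(1+O(A^2/P)\big).\tag{20}$$

Let $z_1$ and $z_2$ be the radial and tangential components of the noise. Give $T$ the sign of $h$, and define it by
$$\varphi(T)=\varphi(h)+\arctan\frac{z_2}{r+z_1},\qquad r=r(h).$$
Then $T$ is a candidate, and Taylor's formula gives
$${\rm sign}(h)\,e=z_2-\frac{z_1z_2}r+O\Big(\frac{A^3}{r^2}\Big),\qquad |V|-r(T)=z_1+\frac{z_2^2/2-z_2\,dr/d\varphi}r+O\Big(\frac{A^3}{r^2}\Big).$$
In both squares, the term of order $1/r$ is odd in $z_1$. The event $\mathcal X$ is symmetric in each noise component, and $\mathbb E[r^{-2};r\ge2D]\lesssim1/P$. So both squares have mean $1+o(\eta)$ off $\mathcal X$. The same symmetry controls $\mathbb E[e|h]$, and (a) follows. With (20) we obtain
$$H_0=\tfrac12\log2\pi e\sigma^2+\tfrac12\log2\pi e-\log2\pi eP+o(\eta),$$
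which is (b).

A turn through a candidate has length at least $|V|$. So (17) holds again, and it gives (c) for $d\le\sqrt P$. For larger $d$, note that each sweep contains $\lesssim D$ candidates and has length $\gtrsim PD$. Hence $n_d\lesssim D+d/P$. Since $\sigma^{1/\beta}\asymp P$, this gives (c) when $\kappa<\beta'/2$.

Finally, $e^{-|V|^2/2P}\ge2\varepsilon_0$ outside probability $O(\varepsilon_0)$. In that case only central sweeps contain candidates. The argument for (20), applied to each sweep separately, gives (15) and hence (d). This completes the proof of Theorem 1. ∎

## 7 Final remarks

The proofs explain the transition. A nearly optimal network must keep its local metric $F$ almost constant, while the power constraint forces every active unit to reverse direction or jump. With more than two outputs per input, the units can work in pairs, and one takes over while the other turns. With fewer, the rank argument of Section 4.2 rules out such compensation. The same count appears in Tompkins' theorem that a compact flat $N$-manifold has no smooth isometric immersion in $\mathbb R^{2N-1}$ [22].

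Non-monotone transfer functions are essential. Suppose that all $G_i$ are monotone and $P\ge1$. Put $k_i=\lfloor G_i(h_i)\rfloor$ and $j_i=\lceil|k_i|/\sqrt P\rceil$, so that $H(j)=O(M)$. Given $j$, the vector $k$ is fixed by the position of $y$ relative to $\mathcal H=\sum_i(2j_i\sqrt P+2)$ hyperplanes. There are at most $(2e(1+\mathcal H/N))^N$ such positions. Hence $I\le H(k)+M/2\le\frac N2\log P+O(M)$. For the input of Section 4.2, sigmoidal networks therefore lose at least $\frac{\alpha-1}2\log P-O(1)$ per input, whereas the networks constructed here lose $o(1)$.

We have not determined the exponent for $1<\alpha<3/2$ or at $\alpha=2$, nor the subpolynomial factors. The decoder of Section 5 is an exhaustive search, and we do not know whether the same information can be extracted efficiently.
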